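# Trapeze ASGD: Stale Gradients Give Asynchronous SGD Near-Optimal Acceleration Without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Asynchronous SGD treats stale gradients as a cost. Its strongest results, such as Ringmaster ASGD, show that the method can tie with SGD based on synchronous updates. We prove that it can win by a polynomial factor. For smooth convex problems and every $\omega>0$, we construct Trapeze ASGD, a fixed sequence of delays and nonnegative stepsizes that reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2-\omega})$ updates. The server stores only the model, each gradient is applied once, and polylogarithmically many workers suffice. Without delays, every fixed sequence of nonnegative stepsizes needs $\Omega(\varepsilon^{-2/3})$ updates. With stochastic gradients and heterogeneous workers, Trapeze ASGD attains the optimal accelerated time complexity up to an arbitrarily small power, provided that the fastest polylogarithmically many workers have comparable speeds. On large clusters with power-law computation times, the classical greedy method attains it through the choice of stepsizes alone.

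## 1 Introduction

We study the stochastic convex problem

$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\},$$

and seek an *$\varepsilon$-solution*: a random point $x$ with $\mathbb E f(x)-f^*\le\varepsilon$. There are $n$ workers, which may have different speeds. All of them can sample from $\mathcal D$.

The classical way to use them is Asynchronous SGD (Tsitsiklis et al., 1986; Recht et al., 2011).

> **Algorithm 1: Asynchronous SGD**
>
> All workers start at $x^0$. For $k=0,1,\dots$:
> 1. Receive a stochastic gradient, computed at some iterate $x^{k-\delta_k}$.
> 2. Apply it with a stepsize $\gamma_k\ge0$:
> $$x^{k+1}=x^k-\gamma_k\nabla f(x^{k-\delta_k};\xi_k).\tag{1}$$
> 3. The worker that sent it restarts at $x^{k+1}$.

Rule (1) has no momentum buffer, gradient table or auxiliary sequence. It differs from SGD only through the delays $\delta_k$. We show that this difference is enough for nearly full Nesterov acceleration.

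### 1.1 Assumptions

**Assumption 1.1.** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2.** The function $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$.

**Assumption 1.3.** For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. The samples are independent of each other and of the computation times.

### 1.2 Notations

We write

$$\kappa:=\frac{LD^2}{\varepsilon},\qquad S:=\frac{\sigma^2D^2}{\varepsilon^2},\qquad B(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0,$$

and assume $\kappa\ge2$. The number $\omega\in(0,1]$ is arbitrary and fixed. Constants in $O(\cdot)$ depend only on $\omega$ and, in Section 5, on an exponent $a$.

### 1.3 Related Work

**Time complexity.** Mishchenko et al. (2022) and Koloskova et al. (2022) analyzed Algorithm 1 under arbitrary delays. Tyurin and Richtárik (2023) determined the optimal time complexities. They attained them with Rennala SGD, which collects minibatches asynchronously but updates synchronously, and with its momentum version for smooth convex problems.

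Maranjyan et al. (2025) then asked whether rule (1) should be abandoned. Their Ringmaster ASGD matches Rennala SGD on nonconvex problems by discarding gradients older than a threshold. Begunov and Tyurin (2026) showed that simple synchronous methods are also nearly optimal in many regimes.

**Delays and momentum.** Known accelerated methods for delayed gradients maintain momentum explicitly and treat the delay as a penalty (Attia et al., 2025; Gürbüzbalaban et al., 2026). Mitliagkas et al. (2016) observed that, with geometrically distributed delays, the *expected* iterates of Algorithm 1 obey a momentum recursion. That identity does not give an accelerated rate.

**Acceleration by stepsizes.** Silver stepsizes improve gradient descent from $O(\kappa)$ to $O(\kappa^{0.787})$ iterations (Altschuler and Parrilo, 2025). However, predetermined nonnegative stepsizes cannot reach Nesterov's exponent $1/2$ (Ma and Chen, 2026; Jung et al., 2026).

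These works leave a basic question open: *can stale gradients make rule (1) faster than it can be with fresh ones?*

**Table 1.** Time to find an $\varepsilon$-solution with exact gradients and sufficiently many workers, each taking one second per gradient.

| Method | Uses only rule (1) | Time |
|---|---|---|
| Asynchronous SGD (Mishchenko et al., 2022) | yes | $O(\kappa)$ |
| Silver stepsizes, no delays | yes | $O(\kappa^{0.787})$ |
| Any fixed stepsizes, no delays (Proposition 2.1) | yes | $\Omega(\kappa^{2/3})$ |
| **Trapeze ASGD (new)** | yes | $O(\kappa^{1/2+\omega})$ |
| Nesterov's method, which is optimal | no | $\Theta(\kappa^{1/2})$ |

### 1.4 Contributions

We answer the question affirmatively.

1. **Acceleration from delays.** Rule (1) reaches Nesterov's exponent, up to an arbitrarily small $\omega$, with polylogarithmically many updates in flight (Theorem 4.1). This gives a polynomial speedup over synchronous SGD with any fixed stepsizes and batch sizes. The speedup holds even for identical workers, where synchronization causes no idle time.
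2. **Near-optimal time complexity.** The result extends to noisy gradients and heterogeneous speeds (Theorem 4.3).
3. **No waiting.** On large power-law clusters, Algorithm 1 itself achieves this acceleration (Theorem 5.1). These clusters include $\tau_i=\sqrt i$, the example by which Maranjyan et al. (2025) motivate ignoring slow workers.

To our knowledge, these are the first guarantees near Nesterov's rate for rule (1) on general smooth convex functions.

## 2 Preliminaries and Naive Method

We use the *fixed computation model*: worker $i$ needs at most $\tau_i$ seconds per stochastic gradient, where $0<\tau_1\le\dots\le\tau_n$. Our benchmark is

$$T_*(\tau):=\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\big(m\sqrt\kappa+S\big).\tag{2}$$

Accelerated Rennala SGD needs $O(T_*)$ seconds. Tyurin and Richtárik (2023) prove a matching lower bound in their protocol for zero-respecting methods.

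A *schedule* of length $K$ is a list of stepsizes $\gamma_k\ge0$ and delays $0\le\delta_k\le k$, for $0\le k<K$. It is fixed before $f$ is seen. It generates

$$x^{k+1}=x^k-\gamma_k\big(\nabla f(x^{k-\delta_k})+\zeta_k\big)\tag{3}$$

and outputs $x^K$. Here $\zeta_k$ is the gradient error. An update with *batch size* $b_k$ consists of $b_k$ applications of (1), each with stepsize $\gamma_k/b_k$ and a gradient computed at $x^{k-\delta_k}$. Then $\mathbb E\|\zeta_k\|^2\le\sigma^2/b_k$.

Update $k$ is *in flight* at index $t$ if $k-\delta_k\le t\le k$. The *width* of a schedule is the largest number of updates in flight at one index. If each worker carries one gradient at a time, the width is the number of workers needed.

Minibatch SGD and Rennala SGD, with any predetermined stepsizes and batch sizes, are schedules with $\delta_k\equiv0$.

**Proposition 2.1** (Proof in Appendix E). *There is a universal $c>0$ such that, for every schedule with $\delta_k\equiv0$, some function satisfying Assumptions 1.1 and 1.2 gives $f(x^K)-f^*\ge cLD^2K^{-3/2}$ with exact gradients.*

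This proposition is not new. It uses the construction of Jung et al. (2026), and sharper exponents are known. We include a short proof for completeness. Each update needs a gradient started after the previous update, so these methods take $\Omega(\tau_1\kappa^{2/3})$ seconds in the worst case, for every $n$.

### 2.1 A Naive Accelerated Asynchronous SGD

Unrolling the method of Nesterov (1983) gives the familiar form

$$y^{k+1}=y^k-\frac1L\sum_{j\le k}h_{k,j}\nabla f(y^j),\qquad h_{k,j}\ge0.$$

We can assign a separate worker to each pair $(j,k)$, let it read $y^j$, and apply its gradient during step $k$. This reproduces the $O(\sqrt\kappa)$ steps of Nesterov's method using only (1).

### 2.2 Why Is This Not Enough?

The naive schedule has length and width $\Theta(\kappa)$. It evaluates as many gradients as gradient descent, and it needs about one worker for each. The difficulty is that momentum is a sum of many gradients, while a worker carries only one. We need momentum that can be assembled from very few gradients.

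## 3 Trapeze ASGD

### 3.1 Description

We measure stepsizes in units of $1/(2L)$. Equivalently, we replace $f$ by $f/(2L)$, which is $\tfrac12$-smooth. A *unit step* is an update with stepsize $1$ and no delay. The *mass* of a schedule is the sum of its stepsizes.

Choose an integer $p$ with $4\kappa\le2^p<8\kappa$. Let $M$ and $Q$ be the least powers of two such that

$$M\ge160^2(p+1)^2,\qquad Q\ge(p+1)^{8/\omega}.$$

Put $N=32Q$, and let $H$ be the least integer with $Q^{2H}\ge2^p$. Define

$$Z_0=1,\qquad P_0=0,\qquad Z_{j+1}=Z_j+1+P_j,\qquad P_j=\tfrac1{16}\sqrt{Z_j}\quad(j\ge1).$$

Since $\sqrt{Z_{j+1}}\ge\sqrt{Z_j}+\frac1{32}$, we have

$$Z_N-1\ge Q^2,\qquad\sum_{j<N}Z_j^{-1/2}\le1+32\ln(1+Q).\tag{4}$$

The schedule is built from two mutually recursive routines.

> **Algorithm 2: Sweep$(\Lambda,l)$**, for a power of two $1\le\Lambda\le\min\{2^p,Q^{2l}\}$
>
> 1. Make one unit step.
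> 2. For each *stage* $t=0,\dots,\log_2\Lambda-1$: if $2^t\le M$, make $2^t$ unit steps. Otherwise run Swing$(2^t/M,l)$ a total of $M$ times.
>
> Call these unit steps and swings the *pieces*. Let piece $i\in[J]$ have mass $\lambda_i$ and starting point $x_{i-1}$. The *record* of the sweep is
> $$G=\frac1\Lambda\sum_{i=1}^J\lambda_i\nabla f(x_{i-1}).$$

> **Algorithm 3: Swing$(\lambda,l)$**, for $1\le l\le H$ and $0<\lambda\le Q^{2l}$
>
> Put $\Lambda=Q^{2(l-1)}$, and let $m_N$ be the gradient at the starting point. For $j=N-1,\dots,0$:
> 1. *Push:* $x\leftarrow x-\Lambda P_jm_{j+1}$.
> 2. Run Sweep$(\Lambda,l-1)$, and let $G_j$ be its record.
> 3. Define $m_j=(1-Z_j^{-1/2})m_{j+1}+Z_j^{-1/2}G_j$.
>
> Multiply all stepsizes of the schedule so obtained by $\lambda/(\Lambda(Z_N-1))\le1$.

**Trapeze ASGD is the schedule Sweep$(2^p,H)$.**

The vectors $G_j$ and $m_j$ are never formed or stored. Each $m_{j+1}$ is a convex combination of gradients at earlier iterates, and its indices and coefficients are known in advance. A push is executed as one delayed update (3) for each term of this combination. Every such update has its own gradient evaluation and its own error.

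### 3.2 Batch Sizes

We give each update a weight $c_k$, recursively:

- A unit step has weight $M$, and an update in a push has weight $1$.
- A sweep multiplies the weights in piece $i$ by $(\lambda_1+\dots+\lambda_i)/\Lambda$.
- A swing multiplies the weights in its sweep $j$ by $Z_j^{-1/2}$.

Let $s=\sum_kc_k$ be the total weight of the whole schedule. We set

$$b_k=\max\{1,\lceil8Ssc_k\rceil\}.\tag{5}$$

None of these parameters depends on the computation times.

### 3.3 Why Do We Keep the Old Gradients?

Along the gradient flow of a convex function, the gradient cannot change much on average unless its norm drops. So the displacement over a long time is well approximated by a few gradients taken on a geometric grid. A sweep takes these gradients, and a swing uses them as momentum.

The swing in turn imitates a piece of gradient flow accurately enough to be used in the next sweep. Each level multiplies the mass by $Q^2$ and the length by only about $Q\cdot\mathrm{polylog}\,\kappa$.

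## 4 Theoretical Analysis

We begin with the iteration complexity.

**Theorem 4.1** (Proof in Appendix C). *Let Assumptions 1.1–1.3 hold. Trapeze ASGD with batch sizes (5) satisfies $\mathbb Ef(x^K)-f^*\le\varepsilon$. Its length $K$, width $w$ and number of stochastic gradients obey*

$$K=O(\kappa^{1/2+\omega}),\qquad w=O\big((\log\kappa)^{20/\omega}\big),\qquad\sum_kb_k=O\big(\kappa^\omega(\sqrt\kappa+S)\big).$$

To execute the schedule on $n\ge w$ workers, split them into $w$ groups according to $i\bmod w$. Assign the updates to groups so that updates in flight together get different groups. Greedy coloring of intervals does this.

When the model equals $x^t$, the group of each update $k$ with $k-\delta_k=t$ computes stochastic gradients at $x^t$. It stops when it has $b_k$ of them. Each worker keeps the sum of its own gradients and sends it when update $k$ is due. Once these batches are ready, the server performs update $t$.

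Put $\bar\tau_i:=\max\{\tau_i,\tau_w\}$.

**Lemma 4.2.** *For every $m\in[n]$, every group computes $b$ stochastic gradients within $w^2(m+b)\big(\sum_{i\le m}1/\bar\tau_i\big)^{-1}$ seconds.*

*Proof.* Each worker $i\ge w$ comes at most $w-1$ places after some member of the group, and that member is at least as fast. So in $T$ seconds the group computes at least

$$\frac1w\sum_{i\ge w}\Big\lfloor\frac T{\tau_i}\Big\rfloor\ge\frac1{w^2}\sum_{i\ge1}\Big\lfloor\frac T{\bar\tau_i}\Big\rfloor\ge\frac1{w^2}\Big(\sum_{i\le m}\frac T{\bar\tau_i}-m\Big)$$

gradients. For the stated $T$, this is at least $b$. ∎

**Theorem 4.3** (Near-optimality of Trapeze ASGD). *Let Assumptions 1.1–1.3 hold and let $n\ge w$. Under the fixed computation model, Trapeze ASGD finds an $\varepsilon$-solution in*

$$O\big(\kappa^{2\omega}\,T_*(\bar\tau)\big)\le O\Big(\kappa^{2\omega}\,\frac{\tau_w}{\tau_1}\,T_*(\tau)\Big)\quad\text{seconds.}$$

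*Proof.* Sum Lemma 4.2 over all updates. For every $m$, the total time is at most

$$w^2\Big(\sum_{i\le m}\frac1{\bar\tau_i}\Big)^{-1}\Big(mK+\sum_kb_k\Big).$$

Now apply Theorem 4.1, together with $w^2=O(\kappa^\omega)$ and $\bar\tau_i\le(\tau_w/\tau_1)\tau_i$. ∎

The ratio $\tau_w/\tau_1$ is polylogarithmic whenever $\tau_i/\tau_1$ grows at most polynomially in $i$. Some condition of this kind is necessary: if only one worker is usable, Proposition 2.1 applies.

For $n\ge w+S/\sqrt\kappa$ identical workers, Theorem 4.3 gives $O(\tau_1\kappa^{1/2+2\omega})$ seconds. Every schedule without delays needs $\Omega(\tau_1\kappa^{2/3})$. This is the polynomial separation.

### 4.1 Proof Techniques

The proof rests on two inequalities that imply each other from level to level. Both hold for every convex $\tfrac12$-smooth $f$ and for arbitrary errors $\zeta_k$. In both, $y$ is the starting point and $x$ is the end point. The error term is $\nu=\sum_kc_k^2\|\zeta_k\|^2$, computed with the weights of the routine in question.

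**Lemma 4.4** (Sweep; Proof in Appendix A). *For Sweep$(\Lambda,l)$, define $e$ by $y-x=\Lambda(G+e)$. Then for all $z$,*

$$\frac{f(z)-f(x)-\langle G,z-x\rangle}{\Lambda}\ge\frac{\|\nabla f(x)\|^2-\|G\|^2}{2}+2\|e\|^2-\nu.\tag{6}$$

**Lemma 4.5** (Swing; Proof in Appendix B). *For Swing$(\lambda,l)$, define $\eta$ by $y-x=\lambda(\nabla f(y)+\eta)$. Then*

$$\frac{B(x,y)}\lambda+\frac{\|\eta\|^2}4\le\frac{\|\nabla f(y)\|^2-\|\nabla f(x)\|^2}2+\nu.\tag{7}$$

Inequality (6) says that a sweep acts as an inexact proximal step whose approximate subgradient $G$ has polylogarithmically many terms. Inequality (7) says that a swing departs from a straight gradient step only when the gradient norm drops. Both are equalities for linear functions with exact gradients, and their constants do not deteriorate with the level.

Several ingredients have precedents. Accelerating inexact proximal steps goes back to Güler (1992) and Monteiro and Svaiter (2013). The increasing friction in a swing, and the comparison with its last iterate, follow OGM-G (Kim and Fessler, 2021) and Lee et al. (2021). Recursive certificates for schedules without delays appear in Altschuler and Parrilo (2025) and Grimmer et al. (2025). The new step is the closed pair (6)–(7), which keeps the momentum sparse and its coefficients nonnegative.

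## 5 Acceleration Without Waiting

In Section 4, the server decides when a gradient is sent. We now remove that freedom. Workers run Algorithm 1 exactly as written: they compute one stochastic gradient at a time, never wait and are never interrupted. The delays come only from their natural speeds.

Let worker $i$ take exactly $\tau_i=i^a$ seconds, where $0<a\le1$. Put

$$T_a:=\sqrt\kappa\,\big(1+S/\sqrt\kappa\big)^a.$$

For $a<1$, the bound $\sum_{i\le m}i^{-a}\le m^{1-a}/(1-a)$ gives $T_*\ge(1-a)T_a$ for every $n$. For $a=1$, we similarly get $T_*\ge T_1/(1+\ln T_1)$.

**Theorem 5.1** (Proof in Appendix D). *Let Assumptions 1.1–1.3 hold. There is a constant $C=C(a,\omega)$ with the following property. Put $X=CT_a^{1+\omega}$, and suppose $n\ge X^{1/a}$. Then there are predetermined stepsizes $\gamma_k\ge0$, independent of $f$, for which the iterate of Algorithm 1 at time $2X$ is an $\varepsilon$-solution.*

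Like Ringmaster ASGD, this stepsize rule gives many gradients a zero stepsize. It selects the others by when they started and when they arrive, with no fixed threshold on their age.

The small width is essential to the proof. It lets us give each update a reading window and a writing window that are only polylogarithmically shorter than its delay. An equidistribution argument then finds enough workers that start in the first window and finish in the second.

For $\tau_i=\sqrt i$ and $\sigma=0$, Algorithm 1 therefore needs $O(\kappa^{1/2+\omega})$ seconds. With fresh gradients only, it needs $\Omega(\kappa^{2/3})$.

## 6 Conclusion and Future Work

Stale gradients can replace momentum. They take the plain update (1) past the barrier for gradient descent and arbitrarily close to the optimal exponent.

The result concerns what rule (1) can achieve. Our constants are very large, and a server that keeps a momentum vector attains (2) much more simply. The separation is proved against predetermined nonnegative stepsizes with last-iterate output.

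Several questions remain. We do not know whether $\kappa^\omega$ can be replaced by a logarithmic factor at polylogarithmic width, or whether constant width suffices. It would also be valuable to extend Theorem 5.1 to unknown, time-varying speeds.

## A Proof of Lemma 4.4

We prove Lemmas 4.4 and 4.5 together by induction on $l$. This appendix derives (6) at level $l$ from (7) at level $l$. Appendix B derives (7) at level $l$ from (6) at level $l-1$. A sweep of level $0$ contains no swing, which starts the induction.

Let piece $i$ lead from $x_{i-1}$ to $x_i$ and have error term $\nu_i$. Put

$$g_i=\nabla f(x_i),\qquad B_i=B(x_i,x_{i-1}),\qquad\Lambda_i=\lambda_1+\dots+\lambda_i.$$

Define $\eta_i$ and $d_i$ by

$$x_{i-1}-x_i=\lambda_i(g_{i-1}+\eta_i),\qquad d_i=\|g_{i-1}\|^2-\|g_i\|^2+2\nu_i.$$

Then $\Lambda e=\sum_i\lambda_i\eta_i$ and $\Lambda^2\nu=\sum_i\Lambda_i^2\nu_i$.

**Step 1: single pieces.** For a unit step, $\eta_i$ is its gradient error and $\nu_i=M^2\|\eta_i\|^2$. Convexity and $\tfrac12$-smoothness give $B(x_{i-1},x_i)\ge\|g_{i-1}-g_i\|^2$. Hence

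$$
\begin{aligned}
B_i&\le\langle g_{i-1}-g_i,\,g_{i-1}+\eta_i\rangle-\|g_{i-1}-g_i\|^2\\
&\le\tfrac12\big(\|g_{i-1}\|^2-\|g_i\|^2\big)-\tfrac14\|g_{i-1}-g_i\|^2+\|\eta_i\|^2.
\end{aligned}
$$

So every unit step satisfies

$$B_i+\tfrac14\|g_{i-1}-g_i\|^2+\tfrac12M^2\|\eta_i\|^2\le\tfrac12d_i.\tag{8}$$

By (7) and (8), every piece satisfies

$$B_i/\lambda_i+\tfrac14\|\eta_i\|^2\le\tfrac12d_i.\tag{9}$$

In particular, $d_i\ge0$.

Let $I_t$ be the set of pieces in stage $t$. There are at most $M$ of them, with equal masses summing to $2^t$. For $i\in I_t$ we have $\lambda_i\le2^t\le\Lambda_{i-1}\le2^{t+1}$. Define

$$\alpha_t^2=4^t\sum_{i\in I_t}d_i,\qquad\Phi=\|g_0-g_1\|^2+M^2\|\eta_1\|^2+\sum_t\alpha_t^2,\qquad\Psi=\sqrt{(p+1)\Phi}.$$

By Cauchy–Schwarz, both $\|g_0-g_1\|+\sum_t\alpha_t$ and $M\|\eta_1\|+\sum_t\alpha_t$ are at most $\Psi$. Using (8) in stages of unit steps and (9) in the other stages, we get

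$$\sum_{i\in I_t}\lambda_i^2\|\eta_i\|^2\le\frac{2\alpha_t^2}{M^2}.\tag{10}$$

Consequently,

$$\|\Lambda e\|\le\|\eta_1\|+\sqrt{2/M}\,\sum_t\alpha_t\le\sqrt{2/M}\;\Psi.\tag{11}$$

**Step 2: summing the tangent planes.** Put

$$u_i=\sum_{j\le i}\lambda_jg_{j-1},\qquad v_i=u_i-\Lambda_ig_{i-1}=u_{i-1}-\Lambda_{i-1}g_{i-1}.$$

Sum the inequalities $B(z,x_{i-1})\ge0$ with weights $\lambda_i$. This gives

$$\Lambda\big(f(z)-f(x)-\langle G,z-x\rangle\big)\ge-E,\qquad E:=\sum_i\lambda_iB(x,x_{i-1}).$$

Expand $f(x)-f(x_{i-1})$ and $x-x_{i-1}$ into increments and exchange the sums:

$$E=\sum_i\big(\Lambda_iB_i+\lambda_i\langle v_i,g_{i-1}+\eta_i\rangle\big).$$

We also have

$$2\lambda_i\langle v_i,g_{i-1}\rangle=\|u_i\|^2-\|u_{i-1}\|^2-(\Lambda_i^2-\Lambda_{i-1}^2)\|g_{i-1}\|^2.$$

Summation by parts now yields

$$E=\frac{\Lambda^2}2\big(\|G\|^2-\|g_J\|^2\big)+\Lambda^2\nu+\sum_i\Big(\Lambda_iB_i-\frac{\Lambda_i^2d_i}2\Big)+\sum_i\lambda_i\langle v_i,\eta_i\rangle.$$

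For $i\ge2$, inequality (9) and $\lambda_i\le\Lambda_i/2$ give $\Lambda_iB_i\le\Lambda_i^2d_i/4$. For $i=1$ we use (8). Thus the first sum is at most $-\Phi/4$, and (6) will follow from

$$\sum_i\lambda_i\langle v_i,\eta_i\rangle+2\|\Lambda e\|^2\le\Phi/4.\tag{12}$$

**Step 3: the gradient changes only when its norm drops.** Let $I$ be a set of consecutive pieces, and let $h$ be the gradient at its starting point. Convexity between its two endpoints gives

$$\sum_{i\in I}\lambda_i\langle g_{i-1}-h,\,g_{i-1}+\eta_i\rangle\le\sum_{i\in I}B_i.$$

For each $i\in I$,

$$\langle g_{i-1}-h,g_{i-1}\rangle\ge\tfrac12\|g_{i-1}-h\|^2-\tfrac12\sum_{j\in I,\,j<i}d_j,$$

$$\langle g_{i-1}-h,\eta_i\rangle\ge-\tfrac14\|g_{i-1}-h\|^2-\|\eta_i\|^2.$$

By (9), $\|\eta_i\|^2+B_i/\lambda_i\le2d_i$. Therefore

$$\sum_{i\in I}\lambda_i\|g_{i-1}-h\|^2\le8\Big(\sum_{i\in I}\lambda_i\Big)\Big(\sum_{i\in I}d_i\Big).\tag{13}$$

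Let $h_t$ be the gradient at the start of stage $t$. Write $|\cdot|_t$ for the root mean square over $i\in I_t$. Apply (13) to $I_t$ and to $I_t\cup I_{t+1}$:

$$2^t|g_{i-1}-h_t|_t\le3\alpha_t,\qquad2^{t+1}|g_{i-1}-h_t|_{t+1}\le\sqrt{12}\,(2\alpha_t+\alpha_{t+1}).$$

The triangle inequality in stage $t+1$ then gives $2^{t+1}\|h_{t+1}-h_t\|\le7(\alpha_t+\alpha_{t+1})$.

**Step 4: proof of (12).** Let $U_t$ be the vector $v_i$ for the first piece of stage $t$. Then $U_0=g_0-g_1$ and

$$U_{t+1}=U_t+\sum_{i\in I_t}\lambda_i(g_{i-1}-h_t)+2^{t+1}(h_t-h_{t+1}).$$

So $\|U_{t+1}\|\le\|U_t\|+10\alpha_t+7\alpha_{t+1}$, and hence $\|U_t\|\le17\Psi$. For $i\in I_t$,

$$v_i=U_t+\sum_{j\in I_t,\,j<i}\lambda_j(g_{j-1}-h_t)-\Lambda_{i-1}(g_{i-1}-h_t).$$

It follows that $|v_i|_t\le17\Psi+3\alpha_t+6\alpha_t\le26\Psi$. Also, $v_1=0$. By Cauchy–Schwarz, (10) and (11), the left side of (12) is at most

$$\sum_t26\Psi\sqrt M\cdot\frac{\sqrt2\,\alpha_t}M+\frac{4\Psi^2}M\le\frac{38(p+1)\Phi}{\sqrt M}\le\frac\Phi4.\qquad∎$$

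## B Proof of Lemma 4.5

Multiplying all stepsizes by $c\in(0,1]$ is the same as running the original schedule on $cf$ with errors $c\zeta_k$. Inequality (7) for $cf$, divided by $c^2$, is inequality (7) for $f$ with mass $c\lambda$. So it suffices to treat the unscaled schedule, with $\lambda=\Lambda(Z_N-1)$.

Let $z_N=y$, and let $z_j$ be the point after sweep $j$. Thus $z_0=x$. Define $e_j$ by

$$z_{j+1}-z_j=\Lambda(P_jm_{j+1}+G_j+e_j).\tag{14}$$

Then $e_j=e'_j+P_j\bar\zeta_j$. Here $e'_j$ is the vector from Lemma 4.4, and $\bar\zeta_j$ is a convex combination of the errors in push $j$. Let $\nu'_j$ be the error term of sweep $j$, and put $\nu_j=\nu'_j+2P_j^2\|\bar\zeta_j\|^2$. Our choice of weights gives $\sum_j\nu_j/Z_j\le\nu$.

For $j\ge1$, define

$$q_j=\frac{z_j-z_0}{\Lambda(Z_j-1)},\qquad\varphi_j=\frac{f(z_j)-f(z_0)}{\Lambda(Z_j-1)}.$$

Put $q_0=\nabla f(z_0)$ and $\varphi_0=\|q_0\|^2$. For all $j$, put

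$$\psi_j=\varphi_j-\tfrac12\|q_j\|^2,\qquad u_j=m_j-q_j.$$

By convexity, $\varphi_j\le\langle\nabla f(z_j),q_j\rangle$. Hence $\psi_j\le\frac12\|\nabla f(z_j)\|^2$, with equality at $j=0$.

**Step 1: one sweep.** Fix $j<N$ and write

$$r=G_j-q_j,\qquad\Delta=q_{j+1}-q_j,\qquad R=\tfrac12\|r\|^2-\|e_j\|^2+\nu_j,$$

$$\beta=\langle G_j,q_j\rangle-\varphi_j,\qquad\beta'=\langle G_j,q_{j+1}\rangle-\varphi_{j+1}.$$

Lemma 4.4 and the bound $\|e_j\|^2\le2\|e'_j\|^2+2P_j^2\|\bar\zeta_j\|^2$ give, for all $z$,

$$\frac{f(z)-f(z_j)-\langle G_j,z-z_j\rangle}\Lambda\ge\psi_j-\tfrac12\|G_j\|^2+\|e_j\|^2-\nu_j=-\beta-R.$$

At $z=z_0$ the left side equals $(Z_j-1)\beta$. At $z=z_{j+1}$ it equals $(Z_j-1)\beta-(Z_j+P_j)\beta'$. Therefore

$$Z_j\beta+R\ge\max\{0,(Z_j+P_j)\beta'\}\ge Z_j\beta'.$$

This rearranges to

$$\psi_{j+1}-\psi_j\ge\langle r,\Delta\rangle-\tfrac12\|\Delta\|^2-R/Z_j.\tag{15}$$

Moreover, (14) can be written as

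$$Z_j\Delta=P_ju_{j+1}+r+e_j.\tag{16}$$

For $j=0$ we have $\Delta=r+e_0$, so (15) gives $\psi_1\ge\psi_0+\frac12\|e_0\|^2-\nu_0$.

**Step 2: a potential.** Put $W=\frac1{16}$ and $V_j=\psi_j+\frac W2\|u_j\|^2$. We claim that

$$V_{j+1}\ge V_j-\nu_j/Z_j\qquad(1\le j<N).\tag{17}$$

Write

$$\theta=Z_j^{-1/2}\le2^{-1/2},\qquad u=u_{j+1},\qquad\rho=\theta r,\qquad v=\theta(r+e_j),\qquad Y^2=\|v\|^2+\|\theta e_j\|^2.$$

Then $\|\rho\|\le\sqrt2\,Y$. By (16) and the definition of $m_j$,

$$\Delta=\theta(Wu+v),\qquad h:=u_j-u=-\theta u+(1-\theta)\Delta+\rho.$$

Add $\frac W2(\|u\|^2-\|u_j\|^2)=-W\langle u,h\rangle-\frac W2\|h\|^2$ to (15). The terms $W\langle\rho,u\rangle$ cancel, and we obtain

$$V_{j+1}-V_j+\frac{\nu_j}{Z_j}\ge\frac{Y^2}2+W\theta\|u\|^2-\frac{\|\Delta\|^2}2-W(1-\theta)\langle u,\Delta\rangle-\frac W2\|h\|^2.$$

Expanding $\Delta$ gives

$$
\begin{aligned}
\tfrac12\|\Delta\|^2+W(1-\theta)\langle u,\Delta\rangle&=\tfrac{\theta^2}2\|v\|^2+W\theta\langle u,v\rangle+W^2\theta\big(1-\tfrac\theta2\big)\|u\|^2\\
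&\le\tfrac14Y^2+W\theta\|u\|Y+W^2\theta\|u\|^2.
\end{aligned}
$$

Also, $h=-\theta(1-(1-\theta)W)u+\theta(1-\theta)v+\rho$, so $\|h\|\le\theta\|u\|+\frac53Y$. Substituting these bounds and using $\theta\le\frac34$, we find

$$
\begin{aligned}
V_{j+1}-V_j+\frac{\nu_j}{Z_j}&\ge W\theta\Big(\frac9{16}\|u\|^2-\frac83\|u\|Y\Big)+\frac{47}{288}Y^2\\
&\ge\Big(\frac{47}{288}-\frac4{27}\Big)Y^2\ge0.
\end{aligned}
$$

This proves (17).

**Step 3: telescoping.** Steps 1 and 2 give $V_N\ge\frac12\|\nabla f(x)\|^2-\nu$. On the other hand,

$$q_N=\nabla f(y)+\eta,\qquad u_N=-\eta,\qquad\varphi_N=\langle\nabla f(y),q_N\rangle-B(x,y)/\lambda.$$

Hence

$$V_N=\tfrac12\|\nabla f(y)\|^2-B(x,y)/\lambda-\tfrac{15}{32}\|\eta\|^2,$$

and (7) follows. ∎

## C Proof of Theorem 4.1

**Accuracy.** Apply (6) to $f/(2L)$ with $\Lambda=2^p$ and $z=x^*$. Since $x^K=x^0-\Lambda(G+e)$,

$$
\begin{aligned}
\frac{f(x^K)-f^*}{2L}&\le D\|G\|-\Lambda\Big(\frac{\|G\|^2}2+\langle G,e\rangle+2\|e\|^2\Big)+\Lambda\nu\\
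&\le D\|G\|-\frac{3\Lambda}8\|G\|^2+\Lambda\nu\le\frac{D^2}\Lambda+\Lambda\nu.
\end{aligned}
$$

The normalized error of update $k$ has second moment at most $\sigma^2/(4L^2b_k)$. Using $4\kappa\le\Lambda<8\kappa$ and (5), we get

$$\mathbb Ef(x^K)-f^*\le\frac\varepsilon2+4\varepsilon S\sum_k\frac{c_k^2}{b_k}\le\varepsilon.$$

**Size.** Put

$$A=\max\{M(p+1),\ 2M(1+32\ln(1+Q))\}=O(p^3).$$

A sweep has $J\le A$ pieces and satisfies $\sum_i\Lambda_i/\Lambda\le2M$. The pushes of one swing contain at most $N^2J\le1024Q^2A$ updates in total.

Let $K_l$, $w_l$ and $s_l$ bound the length, width and total weight of a piece of a level-$l$ sweep. We may take $K_0=w_0=1$ and $s_0=M$. By (4), we may then take

$$K_l=32QAK_{l-1}+1024Q^2A,\qquad w_l=w_{l-1}+1024Q^2A,\qquad s_l=As_{l-1}+1024Q^2A.$$

Induction gives $K_l\le Q(2048QA)^l$ and $s_l\le Q^2A(2048A)^l$. Put $\Gamma=Q^2(2048A)^{H+2}$. Since $Q^{H-1}<\sqrt\Lambda$, the final sweep satisfies

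$$K\le\Gamma\sqrt\Lambda,\qquad s\le\Gamma,\qquad w\le1+1024Q^2AH=O(p^{4+16/\omega}).$$

For sufficiently large $\kappa$, we have $2048A\le(p+1)^4\le Q^{\omega/2}$. Then

$$\Gamma\le Q^2(2048A)^3\Lambda^{\omega/4}=O(\kappa^{\omega/2}).$$

For the remaining bounded range of $\kappa$, $\Gamma=O(1)$. Finally, $\sum_kb_k\le K+8Ss^2$. ∎

## D Proof of Theorem 5.1

We use two classical facts. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

*Erdős–Turán inequality* (Kuipers and Niederreiter, 1974, Chapter 2). Let $(y_i)_{i\in I}$ be real numbers, let $\theta\in[0,1]$, and let $U\ge1$. The number of $y_i$ with fractional part in $[0,\theta]$ differs from $\theta|I|$ by at most

$$O\Big(\frac{|I|}U+\sum_{1\le h\le U}\frac1h\Big|\sum_{i\in I}\mathrm e(hy_i)\Big|\Big).$$

*Van der Corput's test* (Titchmarsh, 1986, Theorems 5.9, 5.11 and 5.13). Fix $q\ge2$. Suppose that $g$ is smooth and $|g^{(q)}|$ is within constant factors of $\mu$ on an interval of length $O(Y)$, where $Y\ge1$. Summing over the integers of that interval,

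$$\Big|\sum_i\mathrm e(g(i))\Big|=O\Big(Y\mu^{1/(2^q-2)}+Y^{1-2^{2-q}}\mu^{-1/(2^q-2)}\Big).$$

Put $\omega'=\omega/8$.

**Lemma D.1.** *There is $c=c(a,\omega)>0$ with the following property. Let $X\ge2$, $r\in[X,2X]$, $\ell\in[X^{\omega'},X^{1-\omega'}]$ and $\theta\in(0,1]$. Put $Y=\ell^{1/a}$. Then at least $\theta^2Y-O(Y^{1-c})$ integers $i$ satisfy both conditions below:*

- *$\tau_i=i^a$ lies in $[\ell,(1+\theta)\ell]$;*
- *some integer multiple of $\tau_i$ lies in $[r,r+\theta\tau_i]$.*

*Proof.* The first condition defines an interval $I\subset[Y,2^{1/a}Y]$ containing at least $\theta Y-1$ integers. The second says that $-ri^{-a}$ has fractional part at most $\theta$.

Apply the Erdős–Turán inequality with $U=Y$. It suffices to bound the exponential sums of $g(x)=hrx^{-a}$ by $O(Y^{1-2c})$, uniformly for $1\le h\le Y$.

Put $F=hr/\ell$, so that $Y^{a\omega'}\le F\le2Y^{1+a/\omega'}$. On $I$, $|g^{(q)}|$ is within constant factors of $\mu=FY^{-q}$. Take the least $q\ge2$ with $\mu\le Y^{-1/2}$. This $q$ is bounded in terms of $a$ and $\omega$, and the first term in van der Corput's test saves a fixed power of $Y$.

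If $q=2$, the second term is $\mu^{-1/2}\le Y^{1-a\omega'/2}$. If $q\ge3$, then $\mu>Y^{-3/2}$. The second term again saves a fixed power, because $\frac{3/2}{2^q-2}<\frac4{2^q}$. ∎

*Proof of Theorem 5.1.* Take the schedule of Theorem 4.1 with $\omega'$ in place of $\omega$. In this proof, $k$, $\gamma_k$ and $x^k$ refer to that schedule. Put $\theta=1/(16w)$.

**Windows.** Give update $k$ a reading window and a writing window. Both are half-open time intervals of length $h_k$. Starting at time $X$, place the windows consecutively as follows. For $t=0,1,\dots,K-1$, first place the reading windows of all $k$ with $k-\delta_k=t$, and then the writing window of update $t$.

Let $\ell_k$ be the time between the beginnings of the two windows of update $k$. The vector $\ell$ is a nonnegative linear function of $h$. Each window contributes to at most $w$ of the $\ell_k$, so this linear map has $\ell_1$ operator norm at most $2w$.

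Since $4\theta\cdot2w=\frac12$, the system

$$h_k=X^{\omega'}b_k^a+4\theta\ell_k\qquad(0\le k<K)$$

has a nonnegative solution with $\sum_kh_k\le2X^{\omega'}\sum_kb_k^a$. By concavity, Theorem 4.1 and $\kappa\le T_a^2$, the windows have total length at most

$$4X^{\omega'}K^{1-a}\Big(\sum_kb_k\Big)^a=O\big(X^{\omega'}T_a^{1+2\omega'}\big).$$

For large $C$, this is at most $X^{1-\omega'}$, because $(1+\omega)(1-2\omega')\ge1+2\omega'$. So all windows lie in $[X,2X]$, and

$$X^{\omega'}b_k^a\le h_k\le\ell_k\le X^{1-\omega'}.$$

**Workers.** Let $r$ be the beginning of the reading window of update $k$. Apply Lemma D.1 with $\ell=\ell_k$. Each worker it provides has $\tau_i\le2X^{1-\omega'}\le X$, so it belongs to the cluster.

Such a worker starts a gradient in $[r,\,r+2\theta\ell_k]$ and finishes it in $[r+\ell_k,\,r+\ell_k+3\theta\ell_k]$. These intervals lie in the reading and writing windows of update $k$, respectively.

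Here $Y\ge X^{\omega'}b_k$, while $1/\theta$ is polylogarithmic in $X$. For large $C$, there are therefore at least $\theta^2Y/2\ge b_k$ such workers.

**Stepsizes.** For each $k$, select $b_k$ of these gradients in advance and give each the stepsize $\gamma_k/b_k$. Give every other gradient the stepsize $0$.

The model then changes only in writing windows, and it equals $x^{k-\delta_k}$ throughout the reading window of update $k$. Thus Algorithm 1 executes the schedule, and Theorem 4.1 applies. ∎

## E Proof of Proposition 2.1

By scaling, let $L=D=1$. Mark $m\ge0$ of the updates, and let $\chi_1,\dots,\chi_m$ be their stepsizes in chronological order. The unmarked updates form $m+1$ possibly empty runs, with masses $\Sigma_1,\dots,\Sigma_{m+1}$.

**The function.** Put $A_1=1$ and $\ell_1=0$. For $i\le m$, define

$$d_i=\frac{A_i}{1+\Sigma_i/2},\qquad\ell_{i+1}=\frac{d_i\Sigma_i}4,\qquad A_{i+1}=\frac{\chi_id_i}4.$$

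Put $d_{m+1}=A_{m+1}/(1+\Sigma_{m+1})$ and $\mathcal H_d(u)=\int_0^u\min\{d,\max\{v,0\}\}\,dv$. On $\mathbb R^{m+2}$, let

$$f(x)=\frac14\sum_{i=1}^{m+1}\mathcal H_{d_i}(x_i-x_{i+1}-\ell_i),\qquad x^0=(1,0,\dots,0).$$

This function is convex and $1$-smooth, and $f(0)=f^*=0$.

We claim that run $i$ starts with $x_i=\ell_i+A_i$ and with all later coordinates zero. Suppose that it does. By induction within the run, after updates of mass $\Sigma\le\Sigma_i$,

$$x_{i+1}=\frac{d_i\Sigma}4,\qquad x_i\ge\ell_i+A_i-\frac{d_i\Sigma}4.$$

Indeed, term $i-1$ can only increase $x_i$. Term $i$ has argument at least $A_i-d_i\Sigma/2\ge d_i$, and all later terms have nonpositive arguments. The next marked update then moves $x_{i+1}$ to $\ell_{i+1}+A_{i+1}$, which proves the claim.

Evaluating the last term at the final point gives

$$f(x^K)\ge\frac{A_{m+1}^2}{8(1+\Sigma_{m+1})},\qquad A_{m+1}=\prod_{i=1}^m\frac{\chi_i}{4+2\Sigma_i}.\tag{18}$$

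**The marked updates.** Sort the stepsizes as $\gamma_{(1)}\ge\dots\ge\gamma_{(K)}$, and put $\Theta=10K^{3/2}$. Choose $m\in\{0,\dots,K\}$ to maximize $\prod_{i\le m}(\gamma_{(i)}i^{3/2}/\Theta)$. Mark the $m$ largest stepsizes.

By maximality, for every $j>m$,

$$\prod_{m<i\le j}\gamma_{(i)}\le\prod_{m<i\le j}\Theta i^{-3/2}.$$

For nonincreasing nonnegative sequences, domination of all partial products implies domination of the sums (Marshall et al., 2011, Section 5.A). Hence $\sum_i\Sigma_i\le\Theta\sum_{i>m}i^{-3/2}$. This is always at most $3\Theta$, and it is at most $2\Theta/\sqrt m$ when $m\ge1$.

If $m=0$, then $A_{m+1}=1$. Otherwise, the arithmetic–geometric mean inequality gives

$$\prod_{i\le m}(4+2\Sigma_i)\le\big(4+4\Theta m^{-3/2}\big)^m\le\big(4.4\,\Theta m^{-3/2}\big)^m.$$

Maximality also gives $\prod_i\chi_i\ge\Theta^m(m!)^{-3/2}$. Since $m!\le e\sqrt m\,(m/e)^m$,

$$A_{m+1}\ge\big(e^{3/2}/4.4\big)^m\,(e\sqrt m)^{-3/2}.$$

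Because $e^{3/2}>4.4$, this is bounded below by a positive universal constant. By (18), $f(x^K)=\Omega(1/\Theta)=\Omega(K^{-3/2})$. ∎
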